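# The √(κκ̃) Rate for Single-Pass Stochastic Proximal Gradient, with or without Interpolation: Two Gradients per Sample Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unconstrained least squares, momentum reduces the optimization cost of a single-pass method from $\kappa$ to $\sqrt{\kappa\tilde\kappa}$ samples, where $\tilde\kappa$ is the statistical condition number. We prove this rate for $F=f+g$, where $f$ is a smooth convex expected loss, $g$ is any closed convex function, and $F$ has quadratic growth. We assume expected cocoercivity in the Euclidean norm, and a similar bound on the gradient errors in a second norm, which defines $\tilde\kappa$. The method needs these constants but not the second norm. It stores a fixed number of vectors and evaluates each sample gradient at two points. After $N\gtrsim\Lambda=\tilde\kappa+\sqrt{\kappa\tilde\kappa}$ samples, its expected error is a term decaying like $e^{-cN/\Lambda}$ plus $O(\sigma^2/N)$. Here $\sigma^2$ measures the gradient variance at the solution in the second norm. Under interpolation, convergence is linear at a rate whose order is optimal among linear span methods.

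**2010 Mathematics Subject Classification:** Primary 90C25, 90C15; Secondary 62L20, 65K05.

**Keywords:** accelerated proximal gradient, interpolation, statistical condition number, single-pass methods.

## 1 Introduction

The note [1] asks whether interpolation gives stochastic Nesterov's accelerated proximal gradient method (SNAG) an accelerated linear rate. It measures the gradient error relative to the length of the step. When this relative error is below $\sqrt{\mu L}$, it obtains a contraction up to an additive term. The note doubts that interpolation can supply such a condition.

The doubt is justified. SNAG can diverge under interpolation [3], and in the worst case every method needs $\Omega(\kappa)$ samples [21]. Here $\kappa=L/\mu$, and $L$ is the smoothness constant of the sample losses. Acceleration therefore requires a second parameter. One choice is the strong growth constant [13, 20], but it can be of order $\kappa$ even for least squares.

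For least squares, Jain et al. [14] introduced the statistical condition number $\tilde\kappa\le\kappa$. It is the value that $\kappa$ would have if the data were whitened. Their method has complexity $\sqrt{\kappa\tilde\kappa}$, up to logarithms, without whitening anything. Later work includes the following.

- Liu and Belkin [16] treat mini-batches. Their extension beyond quadratics has the unaccelerated rate.
- Varre and Flammarion [19] treat unconstrained least squares without strong convexity.
- Chen, Ding and Fang [5] accelerate unconstrained generalized linear models with a double loop. Their risk bound has an additional term due to model misspecification.
- Flammarion and Bach [11] allow a regularizer in least squares, without acceleration. Streaming SVRG [12] allows general smooth losses, also without acceleration.
- Accelerated finite sum methods such as [2] allow general losses and regularizers, but they revisit the data.

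The least squares proofs in [14, 16] measure an iterate in the norm of the inverse Hessian. A general loss has no fixed Hessian, and a Euclidean proximal step need not be nonexpansive in that norm. To our knowledge, the single-pass rate $\sqrt{\kappa\tilde\kappa}$ was not known even for least squares over a convex set.

We remove both restrictions. Under Assumption 2.3 and quadratic growth, **Theorem 3.7** gives

$$
\mathbb E F(\hat x)-\min F\le 3e^{-cN/\Lambda}\,\mathcal E_0+\frac{C\sigma^2}{N},\qquad \Lambda=\tilde\kappa+\sqrt{\kappa\tilde\kappa},\quad N\ge C\Lambda,
$$

where $\mathcal E_0$ is an initial gap. There are no hidden logarithms and no misspecification term. Section 4 treats interpolation and proves the lower bound. Section 5 obtains the sharp statistical constant for least squares, and a refined bound for regularized generalized linear models with bounded loss curvature.

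The method changes the error condition of [1]. We make the *increment* of the error proportional to the step, up to a small refresh term. The error then acts as a slowly changing linear tilt of $F$. We include this tilt in the Lyapunov function, where it can be measured in the second norm. A damping step of strength proportional to $\tilde\kappa$ pays for the increments.

The components of the algorithm are known. The estimator is that of STORM [8], which builds on SARAH [18]. Recursive estimators were combined with averaged or accelerated iterates in [6, 9]. The damping step is a form of gradient extrapolation [15] and Hessian damping [4]. Our contribution is the strength of the damping and the analysis in two norms. The method is a modification of SNAG, and we make no claim for SNAG itself.

## 2 Preparations

The Euclidean norm on $\mathbb R^n$ is $\|\cdot\|$, and $\|z\|_H^2=\langle z,Hz\rangle$. The letters $c,C$ denote positive absolute constants. In longer proofs, statements labelled (a), (b), … are listed first and verified last.

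### 2.1 Definitions and assumptions

Throughout, $g$ is proper, closed and convex, and $f$ is differentiable on $\mathbb R^n$ and convex on $\operatorname{dom}g$. The set $X^*$ of minimizers of $F=f+g$ is nonempty, and we fix $x^*\in X^*$. Samples $\xi$ are independent and identically distributed, with $\mathbb E\nabla f_\xi=\nabla f$.

**Definition 2.1** (gaps and errors). *For $x,y\in\operatorname{dom}g$, let*

$$
\begin{aligned}
D_f(x,y)&=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\\
S(x,y)&=D_f(x,y)+D_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle,\\
\Delta(x)&=F(x)-F(x^*),\qquad B(x)=D_f(x^*,x),\qquad \zeta_\xi(x)=\nabla f_\xi(x)-\nabla f(x).
\end{aligned}
$$

**Definition 2.2** (smooth norm). *A norm $\|\cdot\|_*$ on a subspace $V$ is $s$-smooth if*

$$\mathbb E\|e+\nu\|_*^2\le\|e\|_*^2+s\,\mathbb E\|\nu\|_*^2$$

*for every $e\in V$ and every centered random vector $\nu\in V$.*

Inner product norms have $s=1$. It is standard that the $\ell_r$ norm with $r\ge2$ has $s=r-1$.

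**Assumption 2.3.** *There are constants $L>0$, $\tilde\kappa\ge1$, $\sigma\ge0$ and a subspace $V$ with an $s$-smooth norm $\|\cdot\|_*$ such that, for all $x,y\in\operatorname{dom}g$, we have $\nabla f_\xi(x)-\nabla f(x^*)\in V$ almost surely, and*

(i) $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le L\,S(x,y)$;

(ii) $s\,\mathbb E\|\zeta_\xi(x)-\zeta_\xi(y)\|_*^2\le\tilde\kappa\,S(x,y)$;

(iii) $s\,\mathbb E\|\zeta_\xi(x^*)\|_*^2\le\sigma^2$;

(iv) $\langle e,x-x^*\rangle^2\le2\|e\|_*^2\,\Delta(x)$ *for all $e\in V$.*

**Definition 2.4** (growth and interpolation). *$F$ has quadratic growth with constant $\mu>0$ if $\Delta(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$. In that case, put*

$$\kappa=L/\mu,\qquad\Lambda=\tilde\kappa+\sqrt{\kappa\tilde\kappa}.$$

*Interpolation means that $\nabla f_\xi(x^*)=\nabla f(x^*)$ almost surely, so that $\sigma=0$.*

### 2.2 Three lemmas

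**Lemma 2.5** (consequences of the assumption). *Let Assumption 2.3 hold. Let $x\in\operatorname{dom}g$, $e\in V$, $\bar x\in X^*$ and $t>0$. Then*

(i) $D_f(x,x^*)\le\Delta(x)$, *and hence* $S(x,x^*)\le\Delta(x)+B(x)$;

(ii) $|\langle e,x-x^*\rangle|\le t\Delta(x)+\|e\|_*^2/(2t)$;

(iii) $\langle e,\bar x-x^*\rangle=0$ *and* $D_f(\bar x,x)=B(x)$;

(iv) *$\nabla f$ is $L$-Lipschitz on $\operatorname{dom}g$.*

*Proof.* Item (i) follows from $-\nabla f(x^*)\in\partial g(x^*)$. Item (ii) and the first half of (iii) follow from Assumption 2.3(iv). Next,

$$D_f(\bar x,x)-B(x)=D_f(\bar x,x^*)+\langle\nabla f(x^*)-\nabla f(x),\bar x-x^*\rangle .$$

The first term vanishes by (i). The second vanishes because $\nabla f(x)-\nabla f(x^*)\in V$. Item (iv) follows from Assumption 2.3(i) by the Jensen and Cauchy–Schwarz inequalities. □

**Lemma 2.6** (proximal inequality). *Let $g$ be $\mu_g$-strongly convex with $\mu_g\ge0$, and let $v=\operatorname{prox}_{\eta g}(u-\eta G)$. For every $\bar x\in\operatorname{dom}g$,*

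$$
\langle G,v-\bar x\rangle+g(v)-g(\bar x)+\frac{\eta^{-1}+\mu_g}{2}\|v-\bar x\|^2\le\frac1{2\eta}\|u-\bar x\|^2. \tag{2.1}
$$

*Proof.* The point $v$ minimizes the $(\eta^{-1}+\mu_g)$-strongly convex function $\langle G,\cdot\rangle+g+\frac1{2\eta}\|\cdot-u\|^2$. Compare its values at $v$ and $\bar x$, and drop the term $\frac1{2\eta}\|v-u\|^2$. □

**Lemma 2.7** (averaging inequalities). *Let $x,v,\bar x\in\operatorname{dom}g$, $\alpha\in(0,1)$ and $x^+=(1-\alpha)x+\alpha v$. Then*

$$
\begin{aligned}
F(x^+)-F(\bar x)\le{}&(1-\alpha)(F(x)-F(\bar x))-\alpha D_f(\bar x,x)+S(x^+,x)\\
&+\alpha\big(\langle\nabla f(x),v-\bar x\rangle+g(v)-g(\bar x)\big),
\end{aligned}\tag{2.2}
$$

$$
\alpha\langle\nabla f(x^+)-\nabla f(x),v-\bar x\rangle\ge(1-\alpha)S(x^+,x)+\alpha\big(D_f(\bar x,x^+)-D_f(\bar x,x)\big). \tag{2.3}
$$

*Proof.* The definition of $D_f$ gives

$$f(x^+)=(1-\alpha)f(x)+\alpha f(\bar x)+\alpha\langle\nabla f(x),v-\bar x\rangle-\alpha D_f(\bar x,x)+D_f(x^+,x).$$

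Convexity of $g$ and $D_f\le S$ now give (2.2). For (2.3), write $\alpha(v-\bar x)=(1-\alpha)(x^+-x)+\alpha(x^+-\bar x)$ and use

$$\langle\nabla f(x^+)-\nabla f(x),x^+-\bar x\rangle=D_f(\bar x,x^+)-D_f(\bar x,x)+D_f(x^+,x).\qquad\square$$

### 2.3 Discussion of the assumption

Suppose that $F$ has a unique minimizer and quadratic growth. With $\|\cdot\|_*=\|\cdot\|/\sqrt\mu$, condition (iv) holds, and (i) implies (ii) with $\tilde\kappa=\max(1,\kappa)$. A better norm can give a much smaller value. Thus $\tilde\kappa$ is a condition number after a change of geometry that the algorithm does not have to find.

**Example 2.8** (least squares with any regularizer). Let $f_\xi(x)=\frac12(\langle a,x\rangle-b)^2$ and $\Sigma=\mathbb E aa^\top\ne0$. Assume, as in [14], that

$$
\mathbb E\big[\|a\|^2aa^\top\big]\preceq L_0\Sigma,\qquad
\mathbb E\big[\|a\|_{\Sigma^\dagger}^2aa^\top\big]\preceq\tilde\kappa_0\Sigma, \tag{2.4}
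$$

and that the gradient variance at $x^*$ is finite. Take $V=\operatorname{range}\Sigma$ and $\|\cdot\|_*=\|\cdot\|_{\Sigma^\dagger}$. Since $\Delta(x)\ge\frac12\|x-x^*\|_\Sigma^2$, Assumption 2.3 holds for every $g$, with $L=L_0$ and $\tilde\kappa=\tilde\kappa_0$. The linear model need not be correct.

**Example 2.9** (generalized linear models). Keep (2.4) and the finite variance at $x^*$. Let $f_\xi(x)=\ell(\langle a,x\rangle,b)$, where $1\le\ell''\le\omega$ whenever $x\in\operatorname{dom}g$. The same norm gives $L=\omega^2L_0$ and $\tilde\kappa=\omega^2\tilde\kappa_0$. If $\|a\|_{\Sigma^\dagger}^2\le\tilde\kappa_0$ almost surely, cocoercivity of $\ell'$ improves the second constant to $\omega\tilde\kappa_0$.

**Example 2.10** (a constraint can lower $\tilde\kappa$). In Example 2.8, let $a$ have independent random sign entries, and let $b=\langle a,x^*\rangle$ with $x^*$ having $j$ nonzero entries. Let $g$ be the indicator of $\{\|x\|_1\le\|x^*\|_1\}$. Then $\kappa=n$, and $\|x-x^*\|_1\le2\sqrt j\,\|x-x^*\|$ on $\operatorname{dom}g$. For $n\ge3$, the norm $\|e\|_*=2\sqrt j\,\|e\|_{2\log n}$ gives $\tilde\kappa=O(j\log n)$, whereas $\tilde\kappa_0=n$.

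**Remark 2.11.** Some statements below place strong convexity in $g$. If instead $f$ is $\mu$-strongly convex and $V=\mathbb R^n$, move $\frac\mu4\|\cdot\|^2$ from every $f_\xi$ to $g$. This leaves $F$ and $\zeta_\xi$ unchanged, at most halves $S$, and does not increase the left side of (i). So Assumption 2.3 holds with $2L$ and $2\tilde\kappa$, and $g$ becomes $\mu/2$-strongly convex.

## 3 A damped stochastic accelerated proximal gradient algorithm

Assumption 2.3 is in force throughout this section. Let $\mu_g\in[0,L/4]$ be a strong convexity constant of $g$; the choice $\mu_g=0$ is always allowed. Put

$$\tau=40\tilde\kappa,\qquad q=\frac{\mu_g}{\tau L}.$$

**Definition 3.1** (admissible momentum). *A sequence $(\alpha_k)_{k\ge0}$ in $(q,\frac1{2\tau}]$ is admissible if, for all $k\ge1$,*

$$\frac{\alpha_{k-1}}2\le\alpha_k\le\alpha_{k-1},\qquad\alpha_k(\alpha_k-q)\le\Big(1-\frac{\alpha_k}2\Big)\alpha_{k-1}^2 .$$

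This is a relaxed momentum relation of the kind used in [1], with $\tau L$ in place of $L$.

**Definition 3.2** (damped SNAG). *Start from $x_0\in\operatorname{dom}g$, $u_0\in\mathbb R^n$ and $G_0\in\nabla f(x_0)+V$. For $k\ge1$, let $\eta_k=(\tau L\alpha_k-\mu_g)^{-1}$, draw a fresh sample $\xi_k$, and set*

$$
\begin{aligned}
v_k&=\operatorname{prox}_{\eta_kg}(u_{k-1}-\eta_kG_{k-1}),\\
x_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_k,\\
d_k&=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(x_{k-1}),\\
u_k&=v_k-(L\alpha_k)^{-1}d_k,\\
G_k&=(1-\alpha_k)G_{k-1}+\alpha_k\nabla f_{\xi_k}(x_{k-1})+d_k .
\end{aligned}
$$

*The standard start takes $u_0=x_0$ and lets $G_0$ be the average of $\lceil1/\alpha_0\rceil$ sample gradients at $x_0$.*

Write $\mathbb E_k$ for expectation conditional on all samples drawn before $\xi_k$. Both $v_k$ and $x_k$ are determined by those samples, and both lie in $\operatorname{dom}g$.

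### 3.1 The descent lemma

Let $e_k=G_k-\nabla f(x_k)$, $z_k=x_k-x^*$, $\Delta_k=\Delta(x_k)$ and $B_k=B(x_k)$.

**Definition 3.3** (Lyapunov function). *Let $\Phi_k=T_k+\tau\alpha_kB_k+U_k$, where*

$$
T_k=\Big(1-\frac{\alpha_k}8\Big)\Delta_k+\langle e_k,z_k\rangle+5\|e_k\|_*^2,\qquad
U_k=\frac{\tau L\alpha_k^2}{2}\operatorname{dist}(u_k,X^*)^2 .
$$

Since $\alpha_k\le1/80$, Lemma 2.5(ii) with $t=1/10$ gives

$$\Phi_k\ge T_k\ge\tfrac78\Delta_k. \tag{3.1}$$

**Theorem 3.4** (descent lemma). *For every admissible sequence and every $k\ge1$,*

$$\mathbb E_k\Phi_k\le\Big(1-\frac{\alpha_k}2\Big)\Phi_{k-1}+15\alpha_k^2\sigma^2 .$$

*Proof.* Write $\alpha=\alpha_k$ and $S_k=S(x_k,x_{k-1})$. Let $\bar x$ be the projection of $u_{k-1}$ onto $X^*$, and let $W=\frac{\tau L\alpha^2}2\|v_k-\bar x\|^2$. We use three intermediate results.

(a) The proximal and averaging steps give

$$
\Delta_k+\langle e_{k-1},z_k\rangle+W\le(1-\alpha)\big(\Delta_{k-1}+\langle e_{k-1},z_{k-1}\rangle\big)+\Big(1-\frac\alpha2\Big)U_{k-1}-\alpha B_{k-1}+S_k .
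$$

(b) The damping step gives

$$\mathbb E_kU_k+\tau\alpha B_k\le W+\tau\alpha B_{k-1}-\frac{\tau-1}2S_k .$$

(c) The update of the estimator gives

$$
\mathbb E_kT_k\le\Delta_k+\langle e_{k-1},z_k\rangle+5(1-\alpha)\|e_{k-1}\|_*^2+15\tilde\kappa S_k+\frac{3\alpha}{16}(\Delta_{k-1}+B_{k-1})+15\alpha^2\sigma^2 .
$$

Adding them yields

$$
\begin{aligned}
\mathbb E_k\Phi_k\le{}&(1-\alpha)T_{k-1}+\Big(\frac{\alpha_{k-1}}8+\frac{3\alpha}{16}\Big)\Delta_{k-1}+\Big(\tau-\frac{13}{16}\Big)\alpha B_{k-1}\\
&+\Big(1-\frac\alpha2\Big)U_{k-1}+\Big(\frac32+15\tilde\kappa-\frac\tau2\Big)S_k+15\alpha^2\sigma^2\\
\underset{①}{\le}{}&\Big(1-\frac\alpha2\Big)\Phi_{k-1}+15\alpha^2\sigma^2 .
\end{aligned}
$$

Step ① uses three facts.

- By $\alpha_{k-1}\le2\alpha$ and (3.1), the term in $\Delta_{k-1}$ is at most $\frac{7\alpha}{16}\Delta_{k-1}\le\frac\alpha2T_{k-1}$.
- By $\tau\alpha\le\frac12$ and $\alpha\le\alpha_{k-1}$, we have $(\tau-\frac{13}{16})\alpha\le(1-\frac\alpha2)\tau\alpha_{k-1}$.
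- The coefficient of $S_k$ equals $\frac32-5\tilde\kappa<0$.

**Proof of (a).** Multiply (2.1) by $\alpha$. Since $\eta_k^{-1}+\mu_g=\tau L\alpha$, admissibility gives

$$
\alpha\big(\langle G_{k-1},v_k-\bar x\rangle+g(v_k)-g(\bar x)\big)+W\le\frac{\tau L\alpha(\alpha-q)}2\|u_{k-1}-\bar x\|^2\le\Big(1-\frac\alpha2\Big)U_{k-1}.
$$

Substitute $G_{k-1}=\nabla f(x_{k-1})+e_{k-1}$ and add (2.2). By Lemma 2.5(iii), we have $D_f(\bar x,x_{k-1})=B_{k-1}$ and

$$\alpha\langle e_{k-1},v_k-\bar x\rangle=\langle e_{k-1},z_k\rangle-(1-\alpha)\langle e_{k-1},z_{k-1}\rangle .$$

This proves (a).

**Proof of (b).** Bound $\operatorname{dist}(u_k,X^*)$ by $\|u_k-\bar x\|$ and expand the square:

$$
\begin{aligned}
\mathbb E_kU_k&\le W-\tau\alpha\langle\nabla f(x_k)-\nabla f(x_{k-1}),v_k-\bar x\rangle+\frac\tau{2L}\mathbb E_k\|d_k\|^2\\
&\le W-\tau(1-\alpha)S_k-\tau\alpha(B_k-B_{k-1})+\frac\tau2S_k .
\end{aligned}
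$$

The second line uses (2.3), Lemma 2.5(iii) and Assumption 2.3(i). Now use $\tau\alpha\le\frac12$.

**Proof of (c).** Write $\zeta=\zeta_{\xi_k}$. Then $e_k=(1-\alpha)e_{k-1}+\nu_k$, where

$$\nu_k=\big[\zeta(x_k)-\zeta(x_{k-1})\big]+\alpha\big[\zeta(x_{k-1})-\zeta(x^*)\big]+\alpha\zeta(x^*).$$

This vector lies in $V$ and has conditional mean zero. Definition 2.2, Assumption 2.3(ii)–(iii) and Lemma 2.5(i) give

$$\mathbb E_k\|e_k\|_*^2\le(1-\alpha)^2\|e_{k-1}\|_*^2+3\tilde\kappa S_k+3\alpha^2\tilde\kappa(\Delta_{k-1}+B_{k-1})+3\alpha^2\sigma^2 .$$

The vector $z_k$ does not depend on $\xi_k$. Hence Lemma 2.5(ii) with $t=1/8$ gives

$$\mathbb E_k\langle e_k,z_k\rangle=(1-\alpha)\langle e_{k-1},z_k\rangle\le\langle e_{k-1},z_k\rangle+\frac\alpha8\Delta_k+4\alpha\|e_{k-1}\|_*^2 .$$

Insert both estimates in $T_k$, and use $5(1-\alpha)^2+4\alpha\le5(1-\alpha)$ and $15\tilde\kappa\alpha\le\frac3{16}$. □

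### 3.2 Discussion of momentum schedules

Put

$$\mathcal E_0=\Delta(x_0)+B(x_0),\qquad R=\operatorname{dist}(x_0,X^*).$$

By Lemma 2.5, quadratic growth implies $\mathcal E_0\le(1+\kappa)\Delta(x_0)$. For quadratic $f$ we have $\mathcal E_0\le2\Delta(x_0)$.

Under the standard start, $e_0$ is centered. Applying Definition 2.2 to one sample at a time gives $\mathbb E\|e_0\|_*^2\le2\alpha_0(\tilde\kappa\mathcal E_0+\sigma^2)$. Therefore

$$\mathbb E\Phi_0\le\frac98\mathcal E_0+\frac{\tau L\alpha_0^2}2R^2+10\alpha_0\sigma^2. \tag{3.2}$$

When $F$ has quadratic growth, define

$$\bar\alpha=\min\Big\{\frac1{2\tau},\frac1{\sqrt{\tau\kappa}}\Big\}.$$

Then $1/\bar\alpha=\Theta(\Lambda)$. For $\alpha_0=\bar\alpha$, the right side of (3.2) is at most $\frac{17}8\mathcal E_0+10\bar\alpha\sigma^2$.

**Proposition 3.5** (constant momentum). *Suppose $\mu_g=\mu>0$. With the standard start and $\alpha_k\equiv\bar\alpha$,*

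$$\mathbb E\Delta(x_k)\le3(1-\bar\alpha/2)^k\mathcal E_0+35\bar\alpha\sigma^2 .$$

*Proof.* Since $q\le1/(4\tau)$, we have $q<\bar\alpha\le\sqrt q$, so the sequence is admissible. Theorem 3.4 and induction give $\mathbb E\Phi_k\le\frac{17}8(1-\bar\alpha/2)^k\mathcal E_0+30\bar\alpha\sigma^2$. Apply (3.1). □

For $\mu_g=0$, define the *decreasing schedule* by $\alpha_k^2=(1-\alpha_k/2)\alpha_{k-1}^2$ with $\alpha_k>0$. It is admissible whenever $0<\alpha_0\le1/(2\tau)$. From $\alpha_k^{-2}-\alpha_{k-1}^{-2}=1/(2\alpha_k)$ we get $\alpha_k^{-1}-\alpha_{k-1}^{-1}\ge\frac14$. Dividing the descent lemma by $\alpha_k^2$ and summing, we obtain

$$
\frac1{\alpha_k}\ge\frac1{\alpha_0}+\frac k4,\qquad
\mathbb E\Phi_k\le\frac{\alpha_k^2}{\alpha_0^2}\,\mathbb E\Phi_0+15k\alpha_k^2\sigma^2. \tag{3.3}
$$

**Proposition 3.6** (no Euclidean growth). *With $\mu_g=0$, the standard start and the decreasing schedule from $\alpha_0=1/(2\tau)$,*

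$$\mathbb E\Delta(x_k)\le\frac{83\tau^2\mathcal E_0+10\tau LR^2}{(k+8\tau)^2}+\frac{275\sigma^2}{k+8\tau}.$$

*Proof.* Combine (3.1)–(3.3), noting that $\alpha_k\le4/(k+8\tau)$. □

For unconstrained least squares, [19] obtains a bound of this kind without the term $\tau^2\mathcal E_0$. We do not remove that term here.

**Theorem 3.7** (main convergence result). *Let Assumption 2.3 hold, and let $F$ have quadratic growth with constant $\mu$. Put $K=\lceil28/\bar\alpha\rceil$ and fix a budget of $N\ge4K$ samples. Run Definition 3.2 with $\mu_g=0$, the standard start and the decreasing schedule from $\alpha_0=\bar\alpha$, as follows.*

(i) *Perform $\lfloor N/(2K)\rfloor$ rounds of $K$ steps. After each round, reset $u$ to $x$ and $\alpha$ to $\bar\alpha$, keeping $x$ and $G$.*

(ii) *Use all remaining samples in one final round.*

*Then the last iterate $\hat x$ satisfies*

$$\mathbb E\Delta(\hat x)\le3\exp\Big(-\frac{cN}{\tilde\kappa+\sqrt{\kappa\tilde\kappa}}\Big)\mathcal E_0+\frac{C\sigma^2}N .$$

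*The only parameters used are $L,\mu,\tilde\kappa$ and $N$.*

*Proof.* Consider one round in (i), and let $r=\alpha_K/\bar\alpha$. By (3.3), $r\le\frac18$ and $K\alpha_K\le4$.

The reset does not increase $T$. It multiplies $\tau\alpha B$ by $1/r$. It replaces $U$ by at most $\frac\mu2\operatorname{dist}(x_K,X^*)^2\le\frac87T_K$. Since $1+\frac87\le1/r$, the value after the reset satisfies $\Phi^{\rm new}\le\Phi_K/r$. By (3.3),

$$\mathbb E\Phi^{\rm new}\le r\,\mathbb E\Phi_0+15K\alpha_K\bar\alpha\sigma^2\le\tfrac18\mathbb E\Phi_0+60\bar\alpha\sigma^2 .$$

After $j$ rounds, induction gives $\mathbb E\Phi\le\frac{17}8\,8^{-j}\mathcal E_0+70\bar\alpha\sigma^2$. For a final round of $k$ steps, (3.3) then gives

$$\mathbb E\Phi_k\le\tfrac{17}8\,8^{-j}\mathcal E_0+70\alpha_k\sigma^2+15k\alpha_k^2\sigma^2\le\tfrac{17}8\,8^{-j}\mathcal E_0+\frac{520\sigma^2}k .$$

The start uses at most $K$ samples, so $k\ge N/4$. Also $j\ge N/(4K)$ and $K=O(\Lambda)$. Apply (3.1). □

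## 4 Interpolation is sufficient for the damped method

When $\sigma=0$, Theorem 3.7 reaches expected error $\varepsilon\le\mathcal E_0$ with $O(\Lambda\log(3\mathcal E_0/\varepsilon))$ samples. This section adds three refinements.

### 4.1 The case of persistent noise

For nonsmooth $g$ there is a weaker form of interpolation: $x^*$ minimizes every $f_\xi+g$. The gradients $\nabla f_\xi(x^*)$ may then differ, so the noise need not vanish at the solution. Convergence is still linear.

**Proposition 4.1** (weak interpolation). *Let $g$ be $\mu$-strongly convex with $0<\mu\le L/4$, and let $x^*$ minimize $f_\xi+g$ almost surely. Suppose Assumption 2.3(i), (ii) and (iv) hold with $V=\mathbb R^n$ and with $\Delta$ replaced by*

$$\hat\Delta(x)=D_f(x,x^*)+\tfrac\mu2\|x-x^*\|^2 .$$

*Then the method of Proposition 3.5 satisfies $\mathbb E\hat\Delta(x_k)\le3(1-\bar\alpha/2)^k\mathcal E_0$.*

*Proof.* On $\operatorname{dom}g$, consider the problem with $\hat f_\xi=f_\xi-\langle\nabla f_\xi(x^*),\cdot\rangle$ and $\hat g=\frac\mu2\|\cdot-x^*\|^2$. It has gap $\hat\Delta\le\Delta$, the same $D_f$, $L$ and $\tilde\kappa$, and $\sigma=0$.

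Along the given iterates, it has the same vectors $d_k$. Its estimator is $\hat G_k=G_k-p_k$, where $p_k$ is a convex combination of sampled vectors $\nabla f_\xi(x^*)$. Each of these lies in the convex set $-\partial g(x^*)$. Hence

$$\langle p_{k-1},v_k-x^*\rangle+g(v_k)-g(x^*)\ge\hat g(v_k).$$

So (2.1) at $\bar x=x^*$ remains true with $\hat G_{k-1}$ and $\hat g$. The proof of Theorem 3.4 uses the definition of $v_k$ only through (2.1) and $v_k\in\operatorname{dom}g$. Proposition 3.5 therefore applies to the new problem. □

### 4.2 The quadratic case

For quadratic $f$, one gradient per sample is enough. The following method is a proximal version of quasi-hyperbolic momentum [17].

**Proposition 4.2** (one gradient per sample). *Let $f$ be quadratic with Hessian $H\succeq0$. Let Assumption 2.3 hold with $V=\operatorname{range}H$, $\|\cdot\|_*=\|\cdot\|_{H^\dagger}$, $s=1$ and $\sigma=0$. Let $g$ be $\mu$-strongly convex with $0<\mu\le L$. Put $\alpha=1/(2\sqrt{\kappa\tilde\kappa})$ and $t=\alpha/\mu$. From $v_0\in\operatorname{dom}g$, $G_0=\nabla f_{\xi_0}(v_0)$ and $u_0=v_0-G_0/L$, iterate*

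$$
\begin{aligned}
v_k&=\operatorname{prox}_{(t+1/L)g}(u_{k-1}-tG_{k-1}),\\
u_k&=v_k-L^{-1}\nabla f_{\xi_k}(v_k),\\
G_k&=(1-\alpha)G_{k-1}+\alpha\nabla f_{\xi_k}(v_k).
\end{aligned}
$$

*Then $\mathbb E\|v_k-x^*\|^2\le12\kappa\tilde\kappa(1-\alpha)^{k-1}\|v_0-x^*\|^2$ for $k\ge1$.*

*Proof.* Let $z=v_k-x^*$, $\bar u_k=u_k-x^*+\nabla f(x^*)/L$ and $\bar G_k=G_k-\nabla f(x^*)$. Strong monotonicity of $\partial g$ gives $(1+\alpha)\|z\|^2\le\langle\bar u_{k-1}-t\bar G_{k-1},z\rangle$, and so

$$(1+2\alpha)\|z\|^2+2t\langle\bar G_{k-1},z\rangle\le\|\bar u_{k-1}\|^2. \tag{4.1}$$

Assumption 2.3(i)–(ii) with $y=x^*$ gives

$$
\begin{aligned}
\mathbb E_k\|\bar u_k\|^2&\le\|z\|^2-\|z\|_H^2/L,\\
\mathbb E_k\|\bar G_k\|_*^2&\le(1-\alpha)^2\|\bar G_{k-1}\|_*^2+2\alpha(1-\alpha)\langle\bar G_{k-1},z\rangle+2\alpha^2\tilde\kappa\|z\|_H^2 .
\end{aligned}
$$

Put $\beta=1/(\mu(1-\alpha))$ and $W_k=(1+2\alpha)\|\bar u_k\|^2+\beta\|\bar G_k\|_*^2$. Then $\beta\alpha(1-\alpha)=t$ and $2\beta\alpha^2\tilde\kappa\le1/L$. With (4.1) and $\alpha\le\frac12$, we get

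$$\mathbb E_kW_k\le\|\bar u_{k-1}\|^2+\beta(1-\alpha)^2\|\bar G_{k-1}\|_*^2\le(1-\alpha)W_{k-1}.$$

Since $\|z\|_H^2\le L\|z\|^2$ and $2t^2L\le\beta$, we also have $2t|\langle\bar G_{k-1},z\rangle|\le\frac12\|z\|^2+\beta\|\bar G_{k-1}\|_*^2$. So (4.1) gives $\|z\|^2\le2W_{k-1}$. Finally, $\mathbb EW_0\le(2+4\kappa\tilde\kappa)\|v_0-x^*\|^2$. □

### 4.3 The order of the rate is optimal for span methods

A *linear span method* starts at $0$ and chooses every query point, and its output, in the span of the gradients already seen. It may select and reuse samples freely. When $g=0$ and the start is $0$, the methods above are of this type. The next proof is the standard block version of Nesterov's tridiagonal example; compare [22].

**Proposition 4.3** (lower bound). *Let $\tilde\kappa$ be a positive integer, $\kappa\ge4\tilde\kappa$ and $N\ge1$. There is a quadratic problem with $g=0$ and $\sigma=0$ that satisfies the hypotheses on the problem in Theorem 3.7 with these constants, and on which every linear span method using $N$ gradients returns a point with*

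$$\|\hat x-x^*\|^2\ge\tfrac12\exp\big(-5N/\sqrt{\kappa\tilde\kappa}\big)\|x^*\|^2>0 .$$

*Proof.* Put $p=\tilde\kappa$ and $r=(\sqrt{\kappa/p}-1)/(\sqrt{\kappa/p}+1)$. Choose $m$ with $r^{2m}\le r^{2N}/2$. Let $P$ be the $m\times m$ tridiagonal matrix with entries $-1,2,-1$, except that its last diagonal entry is $2-r$. Set

$$A=p\mu I+\tfrac14(L-p\mu)P,\qquad w=(r,r^2,\dots,r^m).$$

Then $p\mu I\preceq A\preceq LI$, and only the first entry of $Aw$ is nonzero. On $(\mathbb R^m)^p$, sample uniformly from $f_i(x)=\frac12\|x^{(i)}-w\|_A^2$. The Hessian $H$ of $f$ has blocks $A/p$. Assumption 2.3 holds with $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$, $\tilde\kappa=p$ and $\sigma=0$.

After $N_i$ gradients of $f_i$, only the first $N_i$ entries of block $i$ can be nonzero. By Jensen's inequality,

$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge\frac1{2p}\sum_{i=1}^pr^{2N_i}\ge\frac12r^{2N/p}.$$

Finally, $\log(1/r)\le\frac52\sqrt{p/\kappa}$ because $\kappa\ge4p$. □

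## 5 Sharper results without interpolation

Theorem 3.7 allows any regularizer and any noise with finite variance. It can therefore be applied to auxiliary problems.

### 5.1 The sharp statistical constant

Let Assumption 2.3 hold with $V=\mathbb R^n$, $s=1$ and $\|\cdot\|_*=\|\cdot\|_{H^{-1}}$, where $H\succeq\mu I$. Assume also that

$$\|x-y\|_H^2\le S(x,y)\le\omega\|x-y\|_H^2\qquad(x,y\in\operatorname{dom}g). \tag{5.1}$$

Let $x(e)$ minimize $F+\langle e,\cdot\rangle$. By strong convexity, $\|x(e)-x(e')\|_H\le\|e-e'\|_*$. Such tilted solutions describe the local minimax risk of constrained problems [10].

Consider three stages, in which the anchoring follows streaming SVRG [12].

1. Apply Theorem 3.7 with $M$ samples to obtain $\tilde x$.
2. Average $N$ fresh sample gradients at $\tilde x$ to obtain $\hat G$.
3. Starting from $\tilde x$, apply Theorem 3.7 with $M$ fresh samples to $g$ and the losses $f_\xi+\langle\hat G-\nabla f_\xi(\tilde x),\cdot\rangle$. Call the result $\hat x$.

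Stage 3 uses three gradients per sample. Let $\bar\zeta$ be the average of $\zeta_\xi(x^*)$ over the samples of stage 2.

**Theorem 5.1** (tracking the tilted solution). *Under these assumptions, if $N\ge M\ge\max(4K,\omega\tilde\kappa)$, then*

$$\mathbb E\|\hat x-x(\bar\zeta)\|_H^2\le C\omega\Big(e^{-cM/\Lambda}+\frac{\tilde\kappa}M\Big)\Big(e^{-cM/\Lambda}\mathcal E_0+\frac{\sigma^2}M\Big).$$

*Proof.* Let $\varepsilon$ denote the last factor, so that $\mathbb E\Delta(\tilde x)\le C\varepsilon$. Put $\hat e=\hat G-\nabla f(\tilde x)$. Assumption 2.3(ii) and (5.1) give

$$\mathbb E\|x(\hat e)-x(\bar\zeta)\|_H^2\le\mathbb E\|\hat e-\bar\zeta\|_*^2\le C\omega\tilde\kappa\varepsilon/N. \tag{5.2}$$

Since $\mathbb E\|\bar\zeta\|_*^2\le\sigma^2/N$, it follows that $\mathbb E\|\hat e\|_*^2\le C\varepsilon$ and $\mathbb E\|\tilde x-x(\hat e)\|_H^2\le C\varepsilon$.

Condition on stages 1 and 2. The objective in stage 3 is $F+\langle\hat e,\cdot\rangle$. By (5.1), it satisfies our assumptions with the same $L,\mu,\tilde\kappa$. Its gradient error vanishes at $\tilde x$, so its variance at $x(\hat e)$ is at most $\omega\tilde\kappa\|\tilde x-x(\hat e)\|_H^2$. Its initial quantity $\mathcal E_0$ is at most

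$$\Delta(\tilde x)+\langle\hat e,\tilde x-x(\hat e)\rangle+\tfrac\omega2\|\tilde x-x(\hat e)\|_H^2 .$$

These two bounds have expectations at most $C\omega\tilde\kappa\varepsilon$ and $C\omega\varepsilon$. Theorem 3.7 and strong convexity give

$$\mathbb E\|\hat x-x(\hat e)\|_H^2\le C\omega\big(e^{-cM/\Lambda}+\tilde\kappa/M\big)\varepsilon .$$

Combine this with (5.2). □

**Remark 5.2.** For unconstrained least squares, $\omega=1$ and $\mathbb E\Delta(x(\bar\zeta))=\mathbb E\|\zeta_\xi(x^*)\|_{H^{-1}}^2/(2N)$. This is the asymptotic risk of empirical risk minimization, including the constant. When it is positive, take $M$ to be a small fixed fraction of $N$. Theorem 5.1 then attains this risk within any fixed factor above one, after a number of samples of order $\Lambda$ up to logarithms. The corresponding threshold in [12] is at least of order $\kappa$.

### 5.2 Generalized linear models

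In Example 2.9, Theorem 3.7 applies directly. When $\omega$ is large, it can be better to take outer accelerated steps in the geometry of $\Sigma$. This idea is due to [5]. Using Theorem 3.7 as the inner solver permits a regularizer and avoids a misspecification term.

**Theorem 5.3** (regularized generalized linear models). *In Example 2.9, let $\Sigma\succeq\mu I$, $\kappa_0=L_0/\mu$ and, without loss of generality, $\tilde\kappa_0\le\kappa_0$. Let $\tilde\kappa=\omega^2\tilde\kappa_0$, or $\tilde\kappa=\omega\tilde\kappa_0$ if $\|a\|_{\Sigma^{-1}}^2\le\tilde\kappa_0$ almost surely. Given these constants, $\sigma^2$, $\Delta(x_0)$ and $0<\varepsilon\le\Delta(x_0)$, a single-pass method storing a fixed number of vectors attains $\mathbb E\Delta(\hat x)\le\varepsilon$ with*

$$O\left(\Big(\sqrt{\omega\kappa_0\tilde\kappa_0}\,\log(2\omega)+\tilde\kappa\Big)\log\frac{4\Delta(x_0)}\varepsilon+\frac{\sigma^2}\varepsilon\right)$$

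*samples.*

*Proof.* In this proof, write $|\cdot|=\|\cdot\|_\Sigma$. Put $\alpha=1/(4\sqrt\omega)$ and start from $x=v=x_0$. An outer step forms

$$y=\frac{x+\alpha v}{1+\alpha},\qquad p=(1-\alpha)v+\alpha y,\qquad Q(z)=\langle\hat G,z\rangle+g(z)+\frac1{2\alpha}|z-p|^2,$$

where $\hat G=\nabla f(y)+e$ is the average of $m$ sample gradients at $y$.

It then applies Theorem 3.7 to $Q$, starting from $p$, with the sample losses $\langle\hat G,z\rangle+\langle a,z-p\rangle^2/(2\alpha)$. The inner budget is

$$M=\Big\lceil C\big(\tilde\kappa_0/\alpha+\sqrt{\kappa_0\tilde\kappa_0}\,\log(2\omega)\big)\Big\rceil .$$

Call the output $v^+$, and set $x^+=(1-\alpha)x+\alpha v^+$. Note that $x^+-y=\alpha(v^+-p)$. Let $\hat v$ minimize $Q$, and put $\delta=Q(v^+)-Q(\hat v)$.

For the analysis, translate and move an affine function between $f$ and $g$, so that $x^*=0$, $\nabla f(0)=0$ and $f(0)=g(0)=0$. Then $f,g\ge0$ on $\operatorname{dom}g$, and $Q$ changes only by a constant. Start with $\bar g=g(x_0)$ and update $\bar g^+=(1-\alpha)\bar g+\alpha g(v^+)$. Thus $\bar g\ge g(x)$ and $\bar g\ge\alpha g(v)$. Define

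$$\Psi=f(x)+\bar g+\tfrac12|v|^2,\qquad J=D_f(0,y)-\tfrac12|y|^2\ge0,\qquad S=S(y,0).$$

Since $\nabla f(y)=\bar Hy$ for a matrix with $\Sigma\preceq\bar H\preceq\omega\Sigma$, we have $\|\nabla f(y)\|_*^2\le\omega S$. Conditionally on earlier outer steps, we claim the following.

(a) $(1-\frac\alpha4)\mathbb E\Psi^+\le(1-\alpha)\Psi-\alpha J+\mathbb E\big[2\alpha^2\|e\|_*^2-\frac18|\hat v-p|^2+5\delta\big]$.

(b) $\mathbb E\big[5\delta-\frac18|\hat v-p|^2\big]\le\alpha^3\Psi+\alpha^5\omega S+\alpha^2\mathbb E\|e\|_*^2$.

(c) $S\le2J+5\Psi$.

Also $\mathbb E\|e\|_*^2\le2(\tilde\kappa S+\sigma^2)/m$. If $m\ge400\alpha\tilde\kappa$, the total coefficient of $S$ in (a) and (b) is at most $\alpha/50$. By (c) and $\alpha\le\frac14$,

$$\Big(1-\frac\alpha4\Big)\mathbb E\Psi^+\le\Big(1-\frac{3\alpha}4\Big)\Psi+\frac{6\alpha^2\sigma^2}m,\qquad\text{so}\qquad\mathbb E\Psi^+\le\Big(1-\frac\alpha2\Big)\Psi+\frac{7\alpha^2\sigma^2}m .$$

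Take $I=\lceil2\alpha^{-1}\log(4\Delta(x_0)/\varepsilon)\rceil$ outer steps, with batch sizes

$$m_i=\big\lceil400\alpha\tilde\kappa+56\alpha\sigma^2\varepsilon^{-1}(1-\alpha/4)^{I-i}\big\rceil,\qquad i=1,\dots,I .$$

Initially $\Psi\le2\Delta(x_0)$, and always $\Delta(x)\le\Psi$. Since $1-\alpha/2\le(1-\alpha/4)^2$, the initial error and the noise each contribute at most $\varepsilon/2$. The number of samples is at most $I(M+1+400\alpha\tilde\kappa)+224\sigma^2/\varepsilon$, which has the stated order.

**Proof of (a).** Smoothness and convexity of $f$ give

$$f(x^+)\le(1-\alpha)f(x)+\alpha\big(\langle\nabla f(y),v^+\rangle-J-\tfrac12|y|^2\big)+\tfrac1{32}|v^+-p|^2 .$$

From $Q(v^+)\le Q(0)-\frac1{2\alpha}|\hat v|^2+\delta$ and convexity of $|\cdot|^2$,

$$\alpha\langle\hat G,v^+\rangle+\alpha g(v^+)+\tfrac12|v^+-p|^2+\tfrac12|\hat v|^2\le\tfrac{1-\alpha}2|v|^2+\tfrac\alpha2|y|^2+\alpha\delta .$$

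Add the two inequalities. Use $\mathbb E\langle e,p\rangle=0$ and $-\alpha\langle e,v^+-p\rangle\le2\alpha^2\|e\|_*^2+\frac18|v^+-p|^2$. The remaining coefficient of $|v^+-p|^2$ on the right is at most $-\frac14$. Finally, $|v^+-\hat v|^2\le2\alpha\delta$ implies

$$|\hat v|^2\ge(1-\tfrac\alpha4)|v^+|^2-8\delta,\qquad|v^+-p|^2\ge\tfrac12|\hat v-p|^2-2\alpha\delta .$$

These give (a).

**Proof of (b).** The inner problem has constants $\kappa_0$ and $\tilde\kappa_0$. Its variance at $\hat v$ is at most $\tilde\kappa_0|\hat v-p|^2/\alpha$, and its initial quantity $\mathcal E_0$ is at most $2(Q(p)-Q(\hat v))$. For a large enough constant in $M$, Theorem 3.7 gives

$$5\,\mathbb E[\delta\mid\hat G]\le\tfrac18|\hat v-p|^2+\alpha^4\big(Q(p)-Q(\hat v)\big).$$

Since $p$ lies between $x$ and $v$, we have $g(p)\le\Psi/\alpha$. Therefore

$$Q(p)-Q(\hat v)\le g(p)+\tfrac\alpha2\|\hat G\|_*^2\le\Psi/\alpha+\alpha\omega S+\alpha\|e\|_*^2 ,$$

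which proves (b).

**Proof of (c).** We have $|x|^2+|v|^2\le2\Psi$. Hence $|y|^2\le2\Psi$ and $|y-x|\le2\alpha\sqrt\Psi$. By convexity,

$$f(y)\le f(x)+\langle\nabla f(y),y-x\rangle\le\Psi+\tfrac12\sqrt{S\Psi}\le\tfrac98\Psi+\tfrac12S .$$

Substitute this in $S=f(y)+J+\frac12|y|^2$. □
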